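# Affine Scaling with Line Search for Nonconvex Quadratic Minimization: The Critical Stepsize Cap Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Dikin's affine scaling algorithm for quadratic programs, with a trust-region step of radius $\beta$ that a line search may stretch by a factor of at most $\bar t$. Tseng proved that bounded iterates converge if the constraints form a box and the Hessian is rank dominant, and he asked whether these two hypotheses can be relaxed. We show that both can be dropped, together with boundedness, if $\bar t<4$ and $\beta$ is below an explicit bound depending only on $\bar t$. For such parameters, either the objective value tends to $-\infty$, or some iterate is optimal, or the iterates converge at the rate $O(1/k)$ to a point satisfying 1st-order and weak 2nd-order optimality conditions. No nondegeneracy is assumed. The rate cannot be improved, and neither can the number 4. For every $\bar t\ge4$ and every $\beta$, there are a box-constrained problem and a starting point for which no cluster point is stationary.

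**Key words.** Nonconvex quadratic program, affine scaling, line search, degeneracy, local potential function, convergence rate.

## 1 Introduction

Our subject is the quadratic program (QP)

$$\min\ f(x)\doteq\tfrac12x^TQx+c^Tx\quad\text{subject to}\quad Ax=b,\ 0\le x\le u,\tag{1}$$

with $Q$ symmetric, $A\in\Re^{m\times n}$, $m\ge0$, and $u\in(0,\infty]^n$. Let $s_j(x)$ be the distance from $x_j$ to the nearer of its two bounds.

The affine scaling (AS) algorithm of Dikin [4], in the form studied by Tseng [13], has a radius $\beta\in(0,1)$ and a stepsize cap $\bar t\in[1,\infty)$. It starts from a point with $Ax^0=b$ and $0<x^0<u$. At iteration $k$, put $s^k_j\doteq s_j(x^k)$, $S^k\doteq\operatorname{diag}[s^k_j]$ and $\langle y,z\rangle_k\doteq y^T(S^k)^{-2}z$, with associated norm $\|\cdot\|_k$. The algorithm finds a global solution $d^k$ of

$$\min\ f(x^k+d)\quad\text{subject to}\quad Ad=0,\ \|d\|_k\le\beta,\tag{2}$$

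and sets $x^{k+1}\doteq x^k+t_kd^k$, where $t_k$ minimizes $f(x^k+td^k)$ subject to

$$1\le t\le\bar t,\qquad-\beta x^k\le td^k\le\beta(u-x^k).\tag{3}$$

Ties are broken arbitrarily.

For linear programs, Tsuchiya and Muramatsu [17] proved convergence without nondegeneracy for long steps going at most $2/3$ of the way to the boundary. Longer steps can fail [6, 8]. For convex QP with $\bar t=1$, degenerate problems were treated by Sun [11] and by Monteiro and Tsuchiya [9]. For nonconvex QP, the analyses of Ye [19] and of Bonnans and Bouhtou [2] assume nondegeneracy.

The result closest to ours is Theorem 2 of Tseng [13]. It assumes that $m=0$ and that $Q$ is *rank dominant*, meaning that $Q_{Ji}\in\operatorname{Range}(Q_{JJ})$ for all $i$ whenever $Q_{JJ}$ is a maximal positive semidefinite principal submatrix. It concludes that bounded iterates either reach an optimal solution or converge linearly to a point satisfying 1st- and weak 2nd-order conditions. Whether the two assumptions can be relaxed is left open there. Later work on scaling methods for nonconvex objectives, such as [1, 5, 14], uses other directions and stepsizes.

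We remove both assumptions, and also boundedness, whenever

$$\bar t<4\ \text{ and }\ \beta<\min\{3/5,\ \beta_1(\bar t)\},\qquad\text{or}\qquad\bar t=1\ \text{ and }\ \beta<3\sqrt2/5,\tag{4}$$

where

$$\beta_1(t)\doteq\frac{t(4-t)}{4+\sqrt{6t-9+4/t}}.$$

For example, (4) holds if $\bar t\le2$ and $\beta<0.6$, or if $\bar t=3$ and $\beta\le0.41$. Under (4), the iterates and the dual estimates converge at the rate $O(1/k)$, unless $f(x^k)\to-\infty$ or an iterate is optimal; see Theorem 1. For arbitrary parameters, Theorem 2 extends Tseng's linear convergence to equality constraints under a rank condition.

Theorem 3 shows that the rate $1/k$ is attained and that no radius is safe when $\bar t\ge4$. So a radius that works for every QP exists if and only if $\bar t<4$. For $3\le\bar t<4$, our bound on $\beta$ is within 9% of the best possible. We do not determine the exact bound for $1<\bar t<4$.

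The proof adapts the local potential function of Tsuchiya [16]. Here the cost vector in that potential moves with the iterate, and we control its motion by the second-order condition of (2).

A *multiplier* at a feasible $x$ is a vector $r\in\nabla f(x)+\operatorname{Range}(A^T)$ with $r_j\ge0$ if $x_j=0$, $r_j\le0$ if $x_j=u_j$, and $r_j=0$ otherwise. The *1st-order condition* is that a multiplier exists. The *weak 2nd-order condition* is that $h^TQh\ge0$ whenever $Ah=0$ and $h_j=0$ for all $j$ with $s_j(x)=0$. The *analytic center* of the multipliers maximizes the product of those $|r_j|$ that do not vanish for all multipliers.

We write $\mathbf 1$ for a vector of ones and $a^\pm\doteq\max\{\pm a,0\}$. The letters $C$ and $\kappa$ denote large and small positive constants, independent of $k$, whose values may change from line to line. We write $a_k\asymp b_k$ if $\kappa b_k\le a_k\le Cb_k$ for all large $k$.

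## 2 Basic Properties

Let $\tilde x^k\doteq x^k+d^k$. A feasible $d^k$ solves (2) if and only if, for some $\lambda_k\ge0$,

$$\begin{aligned}&r^k\doteq-\lambda_k(S^k)^{-2}d^k\in\nabla f(\tilde x^k)+\operatorname{Range}(A^T),\\&H^k\doteq Q+\lambda_k(S^k)^{-2}\succeq0\ \text{ on }\operatorname{Null}(A),\qquad\lambda_k(\|d^k\|_k-\beta)=0.\end{aligned}\tag{5}$$

The solution is unique if $H^k\succ0$; see [3, 19]. If $\lambda_k=0$, then $\tilde x^k$ minimizes $f$ on $\{Ax=b\}$, so $x^{k+1}$ is optimal for (1).

Call a run *regular* if $\lambda_k>0$ for all $k$ and $f_\infty\doteq\lim f(x^k)$ is finite. In Sections 2–4 the run is regular, and $\delta_k\doteq f(x^k)-f_\infty$. By (3),

$$(1-\beta)s^k_j\le s^{k+1}_j\le(1+\bar t\beta)s^k_j.\tag{6}$$

The algorithm is invariant under the *reflection* $x_j\mapsto u_j-x_j$, where $u_j<\infty$.

The first lemma is standard. Its last estimate goes back to Tseng and Luo [15].

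**Lemma 1** *Let $\mathcal H$ be a subspace of $\Re^n$.*

*(a) If $h$ is the $\langle\cdot,\cdot\rangle_k$-orthogonal projection of $y$ onto $\mathcal H$, then $\|y-h\|\le C\operatorname{dist}(y,\mathcal H)$.*

*(b) If $g\in\mathcal H$ and $\langle g,h\rangle_k=a^Th$ for all $h\in\mathcal H$, then $\|(S^k)^{-2}g\|\le C\|a\|$. Moreover $\|g\|\le C_a\|g\|_k^2$, with $C_a$ depending only on $\mathcal H$ and $a$.*

**Proof.** We use the bound of Dikin, Stewart and Todd [10, 12, 18]. For each subspace $\mathcal L$ there is a $C$ such that, for all $y$ and all positive diagonal $S$, the minimizer of $\|Sz\|$ over $z\in y+\mathcal L$ has norm at most $C\|y\|$.

Part (a) is the case $\mathcal L=\mathcal H$. In (b), $(S^k)^{-2}g$ minimizes $\|S^kz\|$ over $a+\mathcal H^\perp$. If $a\perp\mathcal H$, then $g=0$. Otherwise fix $h^0\in\mathcal H$ with $a^Th^0=1$. Then $g$ minimizes $\|\cdot\|_k$ over $(a^Tg)h^0+(\mathcal H\cap a^\perp)$, and $a^Tg=\|g\|_k^2$. ■

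The next two lemmas recast the argument of [7] and [13, Theorem 1] in the form we need.

**Lemma 2** *Let $\varphi$ be a polynomial of degree at most two and $\mathcal A$ an affine set. There are a finite set $\mathcal F$ and a constant $C$ with the following property. If $x\in\mathcal A$, $r-\nabla\varphi(x)$ is normal to $\mathcal A$, and $\max_js_j(x)|r_j|\le\epsilon\le1/C$, then $\operatorname{dist}(\varphi(x),\mathcal F)\le C\epsilon$.*

**Proof.** Let $J\doteq\{j:s_j(x)\le\sqrt\epsilon\}$, so that $|r_j|\le\sqrt\epsilon$ off $J$. Consider the linear equations in $(x',r')$ stating that $x'\in\mathcal A$, that $r'-\nabla\varphi(x')$ is normal to $\mathcal A$, that $x'_j$ is the bound nearest to $x_j$ for $j\in J$, and that $r'_j=0$ off $J$. Only finitely many such systems occur. For small $\epsilon$, therefore, this one has a solution within $O(\sqrt\epsilon)$ of $(x,r)$. We have

$$\varphi(x)-\varphi(x')=\tfrac12(r+r')^T(x-x'),$$

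and each term of the inner product is $O(\epsilon)$. The same identity shows that $\varphi$ is constant on the solutions of each system. ■

**Lemma 3** *We have $\delta_k>0$ and, for some $\theta\in(0,1)$,*

$$\lambda_k\beta^2+(d^k)^TH^kd^k\le2\delta_k,\qquad\delta_{k+1}\le C\lambda_k,\qquad\delta_{k+1}\le\theta\delta_k.\tag{7}$$

*If $\{x^k\}$ converges, its limit satisfies the weak 2nd-order condition.*

**Proof.** By (5),
$$\lambda_k\beta^2+(d^k)^TH^kd^k=2\big(f(x^k)-f(\tilde x^k)\big)\le2(\delta_k-\delta_{k+1}).$$
Thus $\delta_k$ decreases strictly, $\lambda_k\to0$ and $f(\tilde x^k)\to f_\infty$. Since $s_j(\tilde x^k)|r^k_j|\le2\lambda_k$, Lemma 2 gives $\delta_{k+1}\le f(\tilde x^k)-f_\infty\le C\lambda_k$. These two bounds imply the third. Finally, if $Ah=0$ and $h$ vanishes at the bounds active in the limit, then $h^TQh\ge-\lambda_k\|h\|_k^2\to0$. ■

## 3 Descent of a Local Potential

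Condition (4) is assumed in this section and the next. Apart from the bound $\bar t<4$, it enters only through the following inequality, whose first estimate follows the analysis of long steps in [17].

**Lemma 4** *Let $w\in\Re^\nu$ with $1\le\nu\le n$. Suppose $\|w\|\le\beta$, $1\le t\le\bar t$, and $tw_j\le\beta$ for all $j$. Define $G$, $\omega$, $v$ and $D$ by*

$$G=1-t\omega=\prod_j(1-tw_j)^{1/\nu},\qquad v=w-\omega\mathbf 1,\qquad D(\alpha,\zeta)=v^Tw+\frac{G\alpha+(t-2+\omega)\zeta}{1-\omega}.$$

*Then $D(\alpha,\zeta)\ge\kappa(\|v\|^2+\alpha)$ whenever $\alpha\ge0$ and $|\zeta|\le\|v\|\sqrt\alpha$.*

**Proof.** Put $\psi(y)\doteq-\log(1-y)-y$. Assume the first alternative in (4). We have $\sum_j\log(1-tv_j/G)=0$ and $0\le\psi(y)\le y^2/(2\min\{1,1-y\})$. Hence

$$0\le-\mathbf 1^Tv\le\frac{t\|v\|^2}{2(1-\beta)}.$$

Also $v^Tw=\|v\|^2+\omega\mathbf 1^Tv$. By compactness, it suffices to prove

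$$\frac{t\omega^+}{2(1-\beta)}+\frac{(t-2+\omega)^2}{4(1-t\omega)(1-\omega)}<1\qquad(1\le t\le\bar t,\ -\beta\le\omega\le\beta/t).\tag{8}$$

For $\omega\le0$, this reads $t(4-t)-6t\omega+(4t-1)\omega^2>0$, which is true.

For $0<\omega\le2-t$, we have $0\le2-t-\omega\le\min\{1-\omega,1-t\omega\}$. So the second term of (8) is at most $1/4$, while the first is below $3/4$.

In the remaining case both terms increase with $\omega$, so we may take $\omega=\beta/t$. Then $t>1$, $0<t^2-2t+\beta<(t-1)^2$, and (8) becomes

$$\frac{(t^2-2t+\beta)^2}{t(t-\beta)}<4-6\beta.$$

The logarithmic derivative of the left side in $t$ is at least $2/(t-1)$, so we may take $t=\bar t$. The inequality is then $(6\bar t-1)\beta^2-8\bar t^{\,2}\beta+\bar t^{\,3}(4-\bar t)>0$. The smaller root of this quadratic is $\beta_1(\bar t)$.

Now assume $t=1$ and $\beta^2<18/25$. Then $D=v^Tw+\alpha-\zeta$, so we need $v^Tw\ge(\frac14+\kappa)\|v\|^2$. If $\nu=1$, then $v=0$.

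If $\nu=2$, put $Y\doteq2-w_1-w_2\ge2G$. A computation gives
$$v^Tw=\Big(1-\frac{1-G}{Y}\Big)\|v\|^2,\qquad\|w\|^2=1+(1-Y)^2-2G^2.$$
Suppose $(1-G)/Y\ge3/4$. Then $G\le2/5$. If $G\le1/4$, then $\|w\|^2\ge7/8$. Otherwise $\|w\|^2\ge(10-8G-2G^2)/9\ge18/25$. Both are impossible, and compactness gives the claim.

If $\nu\ge3$, let $\bar w$ and $\sigma^2$ be the mean and variance of the $w_j$. Put $\bar y\doteq1-\bar w$, $y_*\doteq1-\max_jw_j$ and $\Delta\doteq\bar y-G\in[0,\bar y]$. Then
$$v^Tw-\tfrac14\|v\|^2=\nu\big[\tfrac34\sigma^2-\Delta(\bar w+\Delta/4)\big],\qquad\|v\|^2=\nu(\sigma^2+\Delta^2).$$
Comparing power series gives $\psi(y)\le\frac12y^2(1-y)^{-2/3}$ on $[0,1)$, and $\psi(y)\le y^2/2$ for $y\le0$. Therefore
$$\Delta\Big(1+\frac{\Delta}{2\bar y}\Big)\le\bar y\log\frac{\bar y}{G}\le\frac{\sigma^2}{2\bar y^{1/3}y_*^{2/3}}.$$
Let $\hat w\doteq\max\{\bar w,0.35\}$, which is at most $1/2$. Since $\bar w+w_j\le\beta\sqrt{1+3/\nu}<1.2$ and $y_*>0.15$, we have $y_*\ge\hat w-0.2$. Also $\bar w+\Delta/4\le\hat w(1+\Delta/(2\bar y))$, as one checks at $\Delta=0$ and $\Delta=\bar y$.

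The function $\hat w^3/(\hat w-0.2)^2$ decreases on $[0.35,0.5]$. Evaluating it at $0.35$ and $0.4$ shows that it is at most $3.2(1-\hat w)$ there. Hence $\Delta(\bar w+\Delta/4)\le\frac12(3.2)^{1/3}\sigma^2\le0.74\,\sigma^2$. Since $\Delta\le C\sigma^2$, the claim follows. ■

Fix $I\subseteq\{1,\dots,n\}$, with $\nu\doteq|I|$, and define
$$\mathcal N\doteq\{h:Ah=0,\ h_I=0\},\qquad\mathcal H\doteq\{h\in\mathcal N:Qh\perp\mathcal N\}.$$
Let $h^k$ be the $\langle\cdot,\cdot\rangle_k$-orthogonal projection of $d^k$ onto $\mathcal H$. Put
$$M_k\doteq\max_{j\in I}s^k_j,\quad M'_k\doteq\min_{j\notin I}s^k_j,\quad\varepsilon_k\doteq M_k+\sqrt{\delta_k}+\frac{\delta_k}{M'_k},\quad\eta_k\doteq\varepsilon_k\Big(1+\frac{M_k}{\delta_k}\Big),$$
with $\max\emptyset=0$ and $\min\emptyset=\infty$.

For $h\in\mathcal N$, (7) and the Cauchy–Schwarz inequality for $H^k$ give
$$|h^TQd^k|\le\sqrt{2\delta_k\,h^TH^kh}+\lambda_k\beta\|h\|_k\le C\varepsilon_k\|h\|.$$
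Also $\|d^k_I\|\le M_k$. Thus $\operatorname{dist}(d^k,\mathcal H)\le C\varepsilon_k$, and Lemma 1(a) yields

$$\|d^k-h^k\|\le C\varepsilon_k.\tag{9}$$

This estimate does not use (4).

For the rest of the section, $I\ne\emptyset$ and $\varepsilon_k$ is small. After reflections, $s_j=x_j$ at $x^k$ and $x^{k+1}$ for all $j\in I$. There are finitely many sets $I$ and reflections, so all constants can be chosen uniformly.

The point $\tilde x^k$ violates the linear equations defining
$$\Sigma\doteq\{x:Ax=b,\ x_I=0,\ \nabla f(x)\perp\mathcal N\}$$
by $O(\varepsilon_k)$. So $\Sigma$ is nonempty, and it is a translate of $\mathcal H$. By (9), both $\tilde x^k$ and $x^k$ lie within $O(\varepsilon_k)$ of it. Let $P$ be the Euclidean projection onto $\Sigma$.

The subspace $\mathcal V\doteq\{\xi_I:A\xi=0\}$ contains $x_I$ whenever $Ax=b$. Define an affine map $R:\Re^n\to\mathcal V$ by
$$R(x)^T\xi_I=\nabla f(Px)^T\xi\qquad\forall\xi\in\operatorname{Null}(A),$$
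and let $B$ be its linear part. For $h\in\mathcal H$, $A\xi=0$ and $Ax=b$, we have
$$\xi^TQh=\xi_I^TBh,\qquad\nabla f(x)^Th=x_I^TBh.$$

The role of the objective gap in the local potential is played by
$$F_k\doteq(x^k_I)^TR(x^k).$$
Put $X^k\doteq\operatorname{diag}[x^k_j]_{j\in I}$ and $w^k\doteq-(X^k)^{-1}d^k_I$, so that $X^kr^k_I=\lambda_kw^k$. By (3), Lemma 4 applies to $(w^k,t_k)$. It defines $G_k$, $\omega_k$, $v^k$ and $D_k$. Note that $G_k\ge1-\beta$ is the geometric mean of the ratios $x^{k+1}_j/x^k_j$, $j\in I$.

**Lemma 5** *For $y\in\mathcal V$, $h\in\mathcal H$ and $0\le\tau\le\bar t$,*

$$y^TR(x^k+\tau d^k)=y^T\big(r^k_I+(\tau-1)Bh^k\big)+O(\varepsilon_k\|y\|),\tag{10}$$

$$\lambda_k\langle h^k,h\rangle_k=-(\tilde x^k_I)^TBh,\tag{11}$$

$$|y^TBh|\le(\lambda_k+CM_k\varepsilon_k)\,\|(X^k)^{-1}y\|\,\|h\|_k.\tag{12}$$

*Moreover, $|F_k|\le C(\lambda_k+M_k\varepsilon_k)$, $F_{k+1}\le F_k+CM_k\varepsilon_k$, and*

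$$G_kF_k-F_{k+1}\ge\kappa\lambda_k\big(\|v^k\|^2+\|h^k\|_k^2\big)-CM_k\varepsilon_k.\tag{13}$$

**Proof.** We drop the index $k$ where convenient. Extend $y$ to $\xi\in\operatorname{Null}(A)$ with $\|\xi\|\le C\|y\|$. Then
$$y^TR(\tilde x)=\nabla f(P\tilde x)^T\xi=r^T\xi+O(\varepsilon\|y\|).$$
Together with $|r_j|\le C\varepsilon$ off $I$ and (9), this gives (10). Equation (11) follows from (5), since $\langle h^k,h\rangle_k=\langle d^k,h\rangle_k$.

For (12), normalize so that $\|X^{-1}y\|=1$. Then $\|\xi\|\le CM$, so
$$\sqrt{\xi^TH\xi}\le\sqrt\lambda+CM+C\sqrt\lambda\,M/M',\qquad|\langle\xi,h\rangle_k|\le C(M/M')\|h\|_k.$$
Since $h^TQh=0$, we have $h^THh=\lambda\|h\|_k^2$. Now apply the Cauchy–Schwarz inequality for $H$ to $y^TBh=\xi^THh-\lambda\langle\xi,h\rangle_k$.

Put $a\doteq XBh^k/\lambda$. By (10), up to errors $O(M\varepsilon)$,
$$F_k=\lambda\mathbf 1^T(w-a),\qquad F_{k+1}=\lambda(\mathbf 1-tw)^T\big(w+(t-1)a\big).$$
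With (12), this bounds $|F_k|$. Substituting $\mathbf 1-tw=G\mathbf 1-tv$ and $(1-\omega)\mathbf 1=(\mathbf 1-w)+v$ gives

$$G_kF_k-F_{k+1}=t\lambda\,D_k\Big(-\frac{\tilde x_I^TBh^k}{\lambda},\ \frac{(Xv)^TBh^k}{\lambda}\Big)+O(M\varepsilon).\tag{14}$$

The first argument of $D_k$ equals $\|h^k\|_k^2$ by (11). Since $Xv\in\mathcal V$, (12) and Lemma 4 give (13).

The same algebra with $(G,\omega,v)$ replaced by $(1,0,w)$ gives
$$F_k-F_{k+1}\ge t\lambda\big(\|w\|^2+\|h^k\|_k^2-|t-2|\,\|w\|\,\|h^k\|_k\big)-CM\varepsilon.$$
The bracket is nonnegative because $t\le4$. ■

The next lemma describes what happens when the decrease in (13) is small.

**Lemma 6** *Consider a subsequence along which $\eta_k\to0$, $\lambda_k\ge\kappa\delta_k$, $\omega_k\ge\kappa$, $v^k\to0$ and $\|h^k\|_k\to0$. Along it, $r^k_j\asymp1$ for $j\in I$, and $r^k_I$ has finitely many cluster points.*

**Proof.** By (10), $(\tilde x^k,r^k_I)$ is within $O(\varepsilon_k)$ of the affine set
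$$\mathcal A\doteq\{(\hat x,\hat r):\hat x\in\Sigma,\ \hat r-R(\hat x)\perp\mathcal V\}.$$
Let $\sigma^k\doteq-(S^k)^{-2}h^k$. By (11) and Lemma 1(b), $\|\sigma^k\|\le CM_k/\lambda_k$. Fix $(\hat x,\hat r)\in\mathcal A$ and take $h=P\tilde x^k-\hat x$ in (11). Using (10), we obtain

$$(\sigma^k)^T(\tilde x^k-\hat x)=\sum_{j\in I}w^k_j(1-w^k_j)\Big(1-\frac{\hat r_j}{r^k_j}\Big)+O(\eta_k).\tag{15}$$

Pass to a further subsequence on which $\omega_k\to\omega\in(0,1)$ and $(\tilde x^k,r^k_I)\to(x^*,r^*)$ in the extended reals. Coordinate projections of $\mathcal A$ are closed. So we can choose $(\hat x,\hat r)\in\mathcal A$ that agrees with all finite coordinates of the limit.

Then $|\tilde x^k_j-\hat x_j|\le Cs^k_j$ for every $j$, whether $x^*_j$ is a finite bound, an interior value, or $\infty$. Since $\|S^k\sigma^k\|=\|h^k\|_k\to0$, the left side of (15) tends to zero. The right side tends to $\omega(1-\omega)$ times the number of $j\in I$ with $r^*_j\in\{0,\infty\}$. There is thus no such $j$, which proves the first claim.

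Classify the limits by recording, for each $j$, whether $x^*_j$ is $0$, is $u_j$ (possibly $\infty$), or lies between. Let $(x^*,r^*)$ and $(x',r')$ be in the same class. Use the pair $(\hat x,\hat r)$ of the second limit along the subsequence of the first. The left side of (15) again tends to zero, so $\sum_Ir'_j/r^*_j=\nu$. By symmetry $\sum_Ir^*_j/r'_j=\nu$. Adding the two equations gives $r'=r^*$. There are finitely many classes. ■

## 4 Separation of the Variables

In this section we show that each $s^k_j$ is either comparable to $\delta_k$ or exponentially larger. Let
$$\ell^k_j\doteq\log(s^k_j/\delta_k).$$
By (6), $\ell^k_j$ falls by at most a constant in one iteration.

**Lemma 7** *There are an integer $T$ and constants $K,\bar\eta>0$ with the following property. If $I\ne\emptyset$, $\eta_k\le\bar\eta$ and $\max_{j\in I}|\ell^k_j|\ge K$, then $\sum_{j\in I}(\ell^k_j-\ell^{k-T}_j)\ge1$.*

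**Proof.** By (6), $\varepsilon_{k+i}\le C^i\varepsilon_k$ and $M_{k+i}\le C^iM_k$. For each fixed $i$ and small $\eta_k$, Lemma 5 therefore gives
$$F_k\ge F_{k+i}-C_i\eta_k\delta_k\ge-(C\theta^i+C'_i\eta_k)\delta_k.$$
Hence $F_k^-/\delta_k\to0$ as $\eta_k\to0$.

We claim that there is a $\chi>0$ such that

$$F_{k+1}+\chi\delta_{k+1}\le G_k(F_k+\chi\delta_k)-\kappa\delta_k\tag{16}$$

whenever $\eta_k$ is small and $\max_I|\ell^k_j|$ is large.

Suppose first that $\delta_{k+1}>\sqrt\theta\,G_k\delta_k$. By (7), $\lambda_k\ge\kappa\delta_k$ and $G_k<\sqrt\theta$, so $\omega_k\ge\kappa$. Then $G_kF_k-F_{k+1}\ge2\chi\delta_k$ for some fixed $\chi>0$. Otherwise (13) would give a subsequence as in Lemma 6 with $\max_I|\ell^k_j|\to\infty$. But that lemma gives $x^k_j=\lambda_kw^k_j/r^k_j\asymp\delta_k$ for $j\in I$. Thus (16) holds in this case.

If instead $\delta_{k+1}\le\sqrt\theta\,G_k\delta_k$, then (16) follows from (13) once $\eta_k$ is small.

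For small $\eta_k$, the number $\bar F_k\doteq F_k+\chi\delta_k$ lies in $[\chi\delta_k/2,\,C\delta_k]$. So (16) gives $\bar F_{k+1}\le(1-\kappa)G_k\bar F_k$. If this holds for the $T$ iterations preceding $k$, then
$$\sum_{j\in I}(\ell^k_j-\ell^{k-T}_j)=\nu\log\Big(\frac{\delta_{k-T}}{\delta_k}\prod_{i=k-T}^{k-1}G_i\Big)\ge\kappa T-C.$$
Fix $T$ so that the right side is at least 1.

If $\delta_k\le e^{-1}(1-\beta)^T\delta_{k-T}$, then every $\ell_j$ rises by at least 1 over these iterations, and we are done. Otherwise all $s^i_j$ and $\delta_i$, $k-T\le i\le k$, are within a fixed factor of their values at $k$. For suitable $K$ and $\bar\eta$, (16) then applies at each of these iterations. ■

**Lemma 8** *There are a set $I$, possibly empty, and a number $\mu>0$ such that*

$$s^k_j\asymp\delta_k\quad(j\in I),\qquad\delta_k/s^k_j=O(e^{-\mu k})\quad(j\notin I).$$

**Proof.** Choose $\mu>0$ with $n^2\mu T\le1/2$ and $e^{n\mu}\sqrt\theta<1$. For $k$ a multiple of $T$, let
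$$W_k\doteq\min_{I}\Big\{\sum_{j\in I}\ell^k_j-\mu k\binom{|I|+1}2\Big\}\le0,$$
and let $I_k$ be a minimizer, of size $\nu_k$. Deleting or adding one index shows that
$$\ell^k_j\le\nu_k\mu k\quad(j\in I_k),\qquad\ell^k_j\ge(\nu_k+1)\mu k\quad(j\notin I_k).$$
Consequently the quantity $\eta_k$ associated with $I_k$ tends to zero.

Call $k$ *good* if $|\ell^k_j|<K$ for all $j\in I_k$. If $k$ is large and not good, Lemma 7 gives
$$W_{k-T}\le W_k-1+n^2\mu T\le W_k-\tfrac12.$$
Since $W_k\le0$, there are infinitely many good $k$. Let $k'<k$ be consecutive large good indices. Then
$$-C-\mu k'\binom{\nu_{k'}+1}2+\frac{k-T-k'}{2T}\le W_{k-T}\le C-\mu k\binom{\nu_k+1}2,$$
where the upper bound comes from testing with $I_k$. This forces $\nu_k\le\nu_{k'}$. So these sizes are eventually constant, and then the same inequality bounds $k-k'$.

For $j\in I_k$ we now have $\ell^{k'}_j\le C$, so $j\in I_{k'}$. Hence $I_k$ equals a fixed set $I$ for all large good $k$. The asserted bounds hold at good indices. They extend to all indices because the good ones have bounded gaps and $\ell^k_j$ falls at a bounded rate. ■

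## 5 Global Convergence: General Case

**Theorem 1** *Assume (4). For any problem (1) and any feasible interior starting point, one of the following holds.*

*(i) $f(x^k)\to-\infty$.*

*(ii) Some $x^k$ is a global optimal solution.*

*(iii) $\{x^k\}$ converges to a point $x^\infty$ satisfying the 1st-order and weak 2nd-order conditions, $\{r^k\}$ converges to the analytic center $r^\infty$ of the multipliers at $x^\infty$, and*
$$\|x^k-x^\infty\|+\|r^k-r^\infty\|=O(1/k).$$

**Proof.** We may assume that the run is regular. Take $I$ from Lemma 8. Then $\varepsilon_k$, and $r^k_j$ for $j\notin I$, tend to zero geometrically. Each $x^k_j$ with $j\in I$ tends to one of its bounds, which we may take to be $0$.

Suppose $I=\emptyset$. For $h\in\mathcal H$, the number $\nabla f(x)^Th$ is constant on $\{Ax=b\}$ and equals $(r^k)^Th\to0$. So it vanishes, and $h^k=0$. By (9), $x^k$ converges geometrically. Also $r^k\to0$ geometrically, and only Step 6 remains.

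In Steps 1–5, $I\ne\emptyset$. By (6), (7) and Lemma 8, $x^k_j\asymp\delta_{k+1}\asymp\delta_k\asymp\lambda_k$ for $j\in I$. Taking $y=Bh$ in (12) gives

$$\|Bh\|\le C\|h\|_k\qquad\forall h\in\mathcal H.\tag{17}$$

*Step 1: the direction of $x^k_I$ converges.* Let $\Pi_k$ be the geometric mean of the entries of $x^k_I$. Put $\pi^k\doteq x^k_I/\Pi_k$ and $U_k\doteq F_k/\Pi_k$. The sequence $U_k$ is bounded. Since $\Pi_{k+1}=G_k\Pi_k$, (13) gives
$$U_{k+1}\le U_k-\kappa\big(\|v^k\|^2+\|h^k\|_k^2\big)+C\varepsilon_k.$$
Thus $U_k$ converges, $v^k\to0$ and $\|h^k\|_k\to0$.

By (10) and (17), $U_k=\nu\lambda_k\omega_k/\Pi_k+o(1)$. Since $\Pi_k$ decays geometrically, $\limsup\omega_k>0$. Hence $\lim U_k>0$, and so $\liminf\omega_k>0$.

Lemma 6 now applies to the whole sequence. We have
$$\pi^k_j=(1+o(1))\Big(\prod_{i\in I}r^k_i\Big)^{1/\nu}\Big/r^k_j,$$
so $\pi^k$ has finitely many cluster points. Since $\pi^{k+1}_j/\pi^k_j=1-t_kv^k_j/G_k\to1$, it converges to a positive vector $\pi\in\mathcal V$. Put $p_k\doteq\|\pi^k-\pi\|$.

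*Step 2: the linear part of the motion.* Define $g^k\in\mathcal H$ by $\langle g^k,h\rangle_k=-\pi^TBh$ for all $h\in\mathcal H$. This is the AS direction on $\Sigma$ for the affine function $L(x)\doteq\pi^TR(x)$. By Lemma 1(b), $\|g^k\|\le C\|g^k\|_k^2$. Put
$$\tau_k\doteq(1-\omega_k)\Pi_k/\lambda_k\asymp1,\qquad z^k\doteq h^k-\tau_kg^k,\qquad y^k\doteq\tilde x^k_I/\lambda_k-\tau_k\pi.$$
By (11) and the definition of $\tau_k$,

$$\langle z^k,h\rangle_k=-(y^k)^TBh\quad\forall h\in\mathcal H,\qquad\|y^k\|\le C(p_k+\|v^k\|)\to0.\tag{18}$$

Let $L_k\doteq L(x^k)$ and
$$\Psi_k\doteq U_k-L_k=(\pi^k-\pi)^TR(x^k).$$
By (10) and (17), $R(x^k)$ is bounded. So $\Psi_k\to0$, and $L_k$ has a limit $L_\infty>0$. From (9), and (18) with $h=g^k$,

$$L_k-L_{k+1}=t_k\langle g^k,h^k\rangle_k+O(\varepsilon_k)=(t_k\tau_k+o(1))\|g^k\|_k^2+O(\varepsilon_k).\tag{19}$$

Put $\gamma_k\doteq\|g^k\|_k^2+k^{-2}$ and $\Gamma_k\doteq\sum_{i\ge k}\gamma_i$. By (19), $\Gamma_k$ is finite and at most $C(|L_k-L_\infty|+1/k)$.

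Apply Lemma 2 to $L$ on $\Sigma$, at the point $Px^k$, with $r=-(S^k)^{-2}g^k$. This vector is bounded by Lemma 1(b), so we may take $\epsilon=\|g^k\|_k+C\varepsilon_k$. We obtain $|L_k-L_\infty|\le C\sqrt{\gamma_k}$. Hence $\Gamma_k-\Gamma_{k+1}\ge\kappa\Gamma_k^2$, and therefore

$$\Gamma_k=O(1/k),\qquad L_k-L_\infty=O(1/k).\tag{20}$$

*Step 3: the remaining motion.* Put $q_k^2\doteq\|v^k\|^2+\|z^k\|_k^2$, and note that $\varepsilon_k=O(\gamma_k^2)$. By (14) and the choice of $\tau_k$,
$$\Psi_k-\Psi_{k+1}=\frac{t_k\lambda_k}{\Pi_{k+1}}\,D_k\Big(-(y^k)^TBh^k,\ \frac{(X^kv^k)^TBh^k}{\lambda_k}\Big)+O(\varepsilon_k).$$
Replacing $h^k$ by $z^k$ costs $O((p_k+q_k)\gamma_k)$. By (18), it turns the first argument of $D_k$ into $\|z^k\|_k^2$. Then (12) and Lemma 4 give

$$\Psi_{k+1}\le\Psi_k-\kappa q_k^2+Cp_k\gamma_k+C\gamma_k^2.\tag{21}$$

Next, $r^k_j=\lambda_k(\omega_k+v^k_j)/(\Pi_k\pi^k_j)$ for $j\in I$, and $\|Bh^k\|\le C(q_k+\gamma_k)$. So (10) gives
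$$\Psi_k=\frac{\lambda_k\omega_k}{\Pi_k}\sum_{j\in I}\Big(1-\frac{\pi_j}{\pi^k_j}\Big)+O\big(p_k(q_k+\gamma_k)+\gamma_k^2\big).$$
The ratios $\pi_j/\pi^k_j$ have product 1, so the sum is at most $-\kappa p_k^2$. Therefore

$$\Psi_k\le-\kappa p_k^2+C(q_k^2+\gamma_k^2).\tag{22}$$

In particular $p_k\le C\big((\Psi_k^-)^{1/2}+q_k+\gamma_k\big)$, and (21) becomes

$$\Psi_{k+1}\le\Psi_k-\kappa q_k^2+C\gamma_k(\Psi_k^-)^{1/2}+C\gamma_k^2.\tag{23}$$

Let $N_k\doteq\sup_{i\ge k}\Psi_i^-$. Summing (23) from any $i\ge k$ to infinity gives $N_k\le C\Gamma_k\sqrt{N_k}+C\Gamma_k^2$. Hence $N_k=O(k^{-2})$.

Then (22) and (23) give $\Psi^+_{k+1}\le(1-\kappa)\Psi_k^++Ck^{-2}$, so $\Psi_k=O(k^{-2})$. Summing (23) once more and using (22), we conclude that

$$\sum_{i\ge k}q_i^2=O(k^{-2}),\qquad p_k=O(1/k).\tag{24}$$

*Step 4: convergence.* The Cauchy–Schwarz inequality on dyadic blocks turns (24) into $\sum_{i\ge k}q_i=O(k^{-1/2})$. By (9),

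$$|d^k_j|\le s^k_jq_k+C\gamma_k.\tag{25}$$

Thus $s^{k+1}_j\le(1+\bar tq_k)s^k_j+C\gamma_k$, and $s^k_j$ is bounded. It follows that $\|d^k\|=O(1/k)$ and $\sum_{i\ge k}\|d^i\|=O(k^{-1/2})$. So $x^k$ converges to some $x^\infty$.

By (24), $r^k_j=\lambda_k\omega_k/(\Pi_k\pi_j)+O(1/k)$ for $j\in I$. By (10), $L_k=\nu\lambda_k\omega_k/\Pi_k+O(1/k)$. With (20), this shows $r^k=r^\infty+O(1/k)$, where $r^\infty_j\doteq L_\infty/(\nu\pi_j)>0$ on $I$ and $r^\infty_j\doteq0$ off $I$.

*Step 5: the rate.* Let $J\doteq\{j:s_j(x^\infty)>0\}$. For $j\notin J$, summing (25) gives
$$\sup_{i\ge k}s^i_j\le Ck^{-1/2}\sup_{i\ge k}s^i_j+C/k,$$
so $s^k_j=O(1/k)$. By (5) and Step 4, $Q(x^k-x^\infty)$ is within $O(1/k)$ of $\operatorname{Range}(A^T)$. Hence $x^k-x^\infty=h+O(1/k)$, where $h$ depends on $k$ and satisfies
$$Ah=0,\qquad h_j=0\ \ (j\notin J),\qquad Qh\in\operatorname{Range}(A^T).$$
For such $h$, the number $\nabla f(x)^Th$ is constant on $\{Ax=b\}$ and equals $(r^\infty)^Th=0$. So $\langle d^i,h\rangle_i=0$ for every $i$.

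Put $\langle y,h\rangle_\infty\doteq\sum_{j\in J}y_jh_j/s_j(x^\infty)^2$. Then
$$|\langle x^k-x^\infty,h\rangle_\infty|\le\bar t\sum_{i\ge k}\big|\langle d^i,h\rangle_\infty-\langle d^i,h\rangle_i\big|\le C\|h\|\sum_{i\ge k}\|d^i\|\,\|x^i-x^\infty\|\le C\|h\|/k.$$
Thus $\|h\|^2\le C\|h\|/k$, which proves the rate.

*Step 6: optimality.* By (5), $r^\infty$ is a multiplier at $x^\infty$. Lemma 3 gives the weak 2nd-order condition.

Any multiplier $r$ satisfies $(r-r^\infty)^T(x^k-x^\infty)=0$. For large $k$, this reads
$$\sum_j|r_j|s^k_j=\sum_{j\in I}r^\infty_jx^k_j=O(\delta_k).$$
By Lemma 8, $r$ vanishes off $I$. If $I\ne\emptyset$, dividing by $\Pi_k$ and letting $k\to\infty$ gives $\sum_Ir_j/r^\infty_j=\nu$. The arithmetic–geometric mean inequality shows that $r^\infty$ is the analytic center. ■

The line search was used only through (3) and the inequality $f(x^{k+1})\le f(x^k+d^k)$. Theorem 1 therefore holds for every stepsize rule with these two properties.

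## 6 Linear Convergence: Rank Dominant Case

Tseng's theorem places no restriction on $\beta$ and $\bar t$. We extend it to $m>0$ under the following condition, imposed for every $I$ and its subspace $\mathcal N$:

$$Q\succeq0\text{ on }\mathcal N,\quad h\in\mathcal N,\quad h^TQh=0\qquad\Longrightarrow\qquad Qh\in\operatorname{Range}(A^T).\tag{26}$$

For $m=0$, rank dominance implies (26). Indeed, a nonzero $h$ as in (26) is a null vector of some maximal positive semidefinite $Q_{JJ}$, and so it is orthogonal to every $Q_{Ji}$.

**Theorem 2** *Assume (26), and let $\beta\in(0,1)$ and $\bar t\ge1$ be arbitrary. Then $f(x^k)\to-\infty$, or some $x^k$ is globally optimal, or $\{x^k\}$ converges R-linearly to a point $x^\infty$ satisfying the weak 2nd-order condition. In the last case, the 1st-order condition holds if (4) holds, or if the columns $A_j$ with $s_j(x^\infty)>0$ span $\operatorname{Range}(A)$. In particular, it holds if $m=0$.*

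**Proof.** Let the run be regular. At iteration $k$, take $I=\{j:s^k_j<K\sqrt{\delta_k}\}$, where $K$ is a large constant. By (5) and (7), $h^TQh\ge-2\|h\|^2/(\beta K)^2$ on $\mathcal N$. There are finitely many subspaces $\mathcal N$, so for large $K$ this forces $Q\succeq0$ on $\mathcal N$.

By (26), for each $h\in\mathcal H$ the number $\nabla f(x)^Th$ is constant on $\{Ax=b\}$. It equals $(r^k)^Th=O(\sqrt{\delta_k})$, so it is zero if this $I$ occurs infinitely often. Hence $h^k=0$ for all large $k$, and (9) gives $\|d^k\|=O(\sqrt{\delta_k})$. Lemma 3 now yields the linear rate and the weak 2nd-order condition.

Under (4), the 1st-order condition follows from Theorem 1. Under the spanning condition, $r^k$ converges, because $r^k_j\to0$ whenever $s_j(x^\infty)>0$ and these entries determine the term in $\operatorname{Range}(A^T)$ in (5). If the limit had the wrong sign at an active bound, then $d^k_j$ would point away from that bound for all large $k$. This is impossible. ■

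## 7 Examples

We now show that the restrictions in Theorem 1 are needed. Symmetric orbits of period two also underlie the linear programming counterexamples in [6, 8].

**Theorem 3** *Let $m=0$ and $u=\mathbf 1$.*

*(a) Let $f(x)=x_1(1+x_2)$ and $x^0\in(0,\frac12]^2$. For all $\beta$ and $\bar t$, we have $\|x^k\|\asymp1/k$.*

*(b) In each of the following cases, there are a quadratic $f$ and a starting point for which the iterates are uniquely determined and have exactly two cluster points:*

*(i) $\bar t\ge4$ and $\beta\in(0,1)$;*

*(ii) $3\le\bar t<4$ and $\beta>\beta_2(\bar t)\doteq\sqrt{\lfloor\bar t^{\,2}\rfloor+1}\,(4-\bar t)/(4+\bar t)$;*

*(iii) $\bar t=1$ and $\beta>3\sqrt2/5$.*

*In case (i), the example can be chosen so that neither cluster point satisfies the 1st-order condition.*

**Proof.** (a) Put $w_j\doteq-d_j/x_j$. By (5), $\lambda>0$, $\lambda w_1=x_1(1+\tilde x_2)$ and $\lambda w_2=x_2\tilde x_1$. So both variables decrease, and $(1-\beta)x_2/2\le w_2/w_1\le x_2$. Hence $w_1\ge\beta/\sqrt2$, and $x^k_1$ decays geometrically. Since $t_kw_1\le\beta$,
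$$x^k_2(1-x^k_2)\le x^{k+1}_2\le x^k_2(1-\kappa x^k_2),$$
which gives $x^k_2\asymp1/k$.

(b) Put $t\doteq\bar t$ and $n\doteq N+1$, with $N\ge2$ to be chosen. Consider
$$f(x)=c_1(x_1+x_2)+(x_3-\tfrac12)(x_1-x_2)+c_2\sum_{j>3}x_j$$
and, for $0<\chi\le1/4$, the points
$$p_\pm(\chi)\doteq\big(\chi(1\pm\alpha),\ \chi(1\mp\alpha),\ \tfrac12\pm\zeta,\ \chi,\dots,\chi\big).$$
We choose $\alpha,\rho\in(0,1)$ and $\zeta\ne0$ so that one iteration maps $p_+(\chi)$ to $p_-(\rho\chi)$. By symmetry it then maps $p_-(\chi)$ to $p_+(\rho\chi)$, and the cluster points are $p_\pm(0)$.

Let $d\doteq(p_-(\rho\chi)-p_+(\chi))/t$, $s\doteq\frac12-|\zeta|$, and
$$E\doteq\frac{3\rho-1+\alpha^2(1+\rho)}{(1-\alpha^2)^2}.$$
Suppose that

$$(t-1-\rho)(t-2)>2(1+\alpha^2)E>0.\tag{27}$$

Define $\Lambda$, $\zeta$, $c_1$ and $c_2$ by
$$\frac{\Lambda}{s}=\sqrt{\frac{(t-1-\rho)(t-2)}E},\qquad\frac{\zeta}{s}=\frac{\Lambda}{s}\cdot\frac{\alpha E}{t-2},$$
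$$c_1=\frac{\Lambda}{t}\cdot\frac{(1-\rho)(1+\alpha^2)-2\alpha^2(1+\rho)}{(1-\alpha^2)^2},\qquad c_2=\frac{\Lambda(1-\rho)}t.$$
The ratio $\zeta/s$ determines both $\zeta$ and $s$.

At $x=p_+(\chi)$, with $\lambda=\chi\Lambda$, the first three equations of $\nabla f(x+d)=-\lambda S^{-2}d$ are
$$c_1\pm\zeta\Big(1-\frac2t\Big)=\frac{\Lambda}{t}\cdot\frac{1-\rho\pm\alpha(1+\rho)}{(1\pm\alpha)^2},\qquad\alpha(t-1-\rho)s^2=\Lambda\zeta.$$
These and the remaining equations hold by substitution. The least eigenvalue of $SQS$ is $-\chi s\sqrt{2(1+\alpha^2)}$, so (27) gives $Q+\lambda S^{-2}\succ0$. By (5), $d$ is the unique solution of (2), provided that

$$\Big(1-\rho\frac{1-\alpha}{1+\alpha}\Big)^2+\Big(1-\rho\frac{1+\alpha}{1-\alpha}\Big)^2+\frac{4\zeta^2}{s^2}+(N-2)(1-\rho)^2=t^2\beta^2.\tag{28}$$

In case (i), take $\rho=1-\alpha$. The left side of (27) is at least $4+2\alpha$, and the middle is $4-6\alpha+O(\alpha^2)$. So (27) holds for small $\alpha$. For large $N$, the intermediate value theorem gives a solution of (28) with $0<\alpha\le t\beta/\sqrt{N-2}$. As $\alpha\to0$, we have $c_1/\zeta\to(t-2)/(2t)<1$. So at each cluster point, one of $x_1,x_2$ is zero and has partial derivative $c_1-\zeta<0$.

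In case (ii), (27) at $\alpha=0$ says that $t(4-t)/(4+t)<1-\rho<2/3$. Equation (28) at $\alpha=0$ says that $1-\rho=t\beta/\sqrt N$. Let $N$ be the least integer with $N>t^2$ and $t\beta/\sqrt N<2/3$. If $N=\lfloor t^2\rfloor+1$, the lower bound on $1-\rho$ is our hypothesis. Otherwise $t\beta/\sqrt N\ge\frac23\sqrt{10/11}>3/7$, and the bound holds again. By continuity, (27) and (28) have solutions with $\alpha>0$ arbitrarily small and $\rho$ arbitrarily near this value. Note that $1-\rho<\beta$.

In both cases $t|d_j|<\beta s_j(x)$ for all $j$ when $\alpha$ is small, so (3) allows the stepsize $t$. The derivative of $f(x+\tau d)$ in $\tau$ is
$$-\lambda\beta^2+(\tau-1)d^TQd=-\chi\big(\Lambda\beta^2+O(\alpha^2)\big),$$
and $\Lambda$ stays away from zero. The derivative is therefore negative on $[1,t]$, and the line search selects $t$.

In case (iii), take $N=2$. There is no line search. The pairs $(\alpha,\rho)$ satisfying (27) form an open set with a nonempty interval of $\rho$ over each $\alpha\in(0,1)$, so this set is connected. Near $(0,2/5)$, the left side of (28) approaches $18/25$. Near the curve $E=0$, it approaches $8(1+\alpha^2)/(3+\alpha^2)^2$, which tends to 1 as $\alpha\to1$. So it takes the value $\beta^2$. ■

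The parameters $\beta=0.95$ and $\bar t=10$ of the experiments in [13] fall under case (i). Our example uses a special starting point, however, and says nothing about typical runs.

For $3\le\bar t<4$, we have $\sqrt{6\bar t-9+4/\bar t}\le\bar t+0.22$. Hence
$$\beta_2(\bar t)/\beta_1(\bar t)\le\sqrt{10/9}\,(1+0.22/7)<1.09.$$
The ratio tends to 1 as $\bar t\uparrow4$. Table 1 compares the two bounds. The exact threshold for $1<\bar t<4$ remains open.

| $\bar t$ | 3 | 3.5 | 3.9 | $\ge4$ |
|---|---|---|---|---|
| Theorem 1 applies if $\beta\le$ | 0.415 | 0.229 | 0.049 | never |
| a nonconvergent run exists if $\beta\ge$ | 0.452 | 0.241 | 0.051 | always |

Table 1: Radii covered by Theorems 1 and 3.
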